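# The Constant Regret of Zero-Initialized IR-PCFR+ Can Be Non-Elementary

Claude

*Autonomous unpublished manuscript*

## Abstract

Sullins and Kash proved that IR-PCFR+, a parameter-free variant of counterfactual regret minimization, has constant regret in two-player zero-sum extensive-form games with a full-reach equilibrium. For the standard zero initialization, their constant depends on the first positive norms of the local regret vectors. We show that it has no elementary bound in the size of the game.

For both simultaneous and alternating updates, we construct games with $O(n)$ nodes, depth five, payoffs in $\{-1,0,1\}$, and an equilibrium whose reach weights are all at least $1/4$. At a horizon $T$ that exceeds a tower of $n$ twos, the average profile has duality gap $\Omega(T^{-1/2})$. The same holds for linear, quadratic, and all other nondecreasing averaging weights, and the current gap is $\Omega(1)$ in a constant fraction of the first $T$ rounds. For uniform averaging, the bound matches the classical $O(T^{-1/2})$ guarantee up to an absolute constant. On the same games, the unit-norm initialization has average gap $O(n/T)$ at every horizon.

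## 1 Introduction

Counterfactual regret minimization (CFR) solves an extensive-form game by running one learner at each information set [15]. Its classical guarantee is a duality gap of $O(T^{-1/2})$, with a constant polynomial in the size of the game. Zhang et al. [14] introduced the local learner IR-PRM+ and proved an $O(T^{-1})$ rate for its extra-gradient CFR variant in games with a full-reach equilibrium. Sullins and Kash [11] proved the same rate for IR-PCFR+ with previous-utility prediction, under both simultaneous and alternating updates.

Sullins and Kash work mainly with regret vectors of initial norm one. They then extend their results to the zero initialization, which is the one that makes the algorithm scale invariant and the one used in experiments [14]. The extension waits until the last learner that ever acquires a nonzero regret vector has done so, and uses the first positive norms as lower bounds from then on. The resulting constant is finite, but it is defined through the trajectory. To turn the rate into an iteration bound, one would like to bound this constant by the size of the game, its payoffs, and its equilibrium reach weights.

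We show that any such bound must grow at least like a tower of exponentials. For infinitely many $T$, a game with only $O(\log^* T)$ nodes holds zero-initialized IR-PCFR+ to a gap of order $T^{-1/2}$ (Theorem 1). The games have payoffs in $\{-1,0,1\}$, and their depth, numbers of actions, and inverse reach weights are bounded by absolute constants. The initialization is responsible: with initial norm one, the gap on the same games is $O(n/T)$ (Theorem 2).

The construction rests on the fact that a learner with zero regret vector reacts at full strength to an arbitrarily small utility difference. The dynamics can manufacture such differences themselves. A converging copy of matching pennies, read at time $t$, supplies a number $\varepsilon\le e^{-\Omega(t)}$. A learner in a subtree that its owner is not entering can integrate $\varepsilon$ for $1/\varepsilon$ rounds without being noticed by the opponent. A learner with zero regret vector detects the end of this wait. A stage of constant size therefore turns a signal at time $t_i$ into a signal at time
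$$
t_{i+1}\ge 50\,(10/9)^{t_i}. \tag{1}
$$

After $n$ stages we feed the last small number into an unstable copy of matching pennies. Its amplitude grows geometrically for $\Theta(T)$ rounds and keeps one zero-initialized learner jumping between its actions. These jumps raise the regret-vector norm of an opposing learner to $\Omega(\sqrt T)$. We then offer that learner an action with a constant advantage, which it takes $\Omega(\sqrt T)$ rounds to learn.

The main obstacle is feedback. In a zero-sum game, a payoff term that lets one learner read another also acts in the reverse direction. We arrange that every reverse effect either is exactly zero while it matters or has a harmless sign.

## 2 Related Work

CFR+ [12] and predictive CFR+ [8] are the practical predecessors of IR-PCFR+. Farina et al. [6] traced the instability of regret matching to small regret vectors. They showed that an adversarial utility sequence of alternating sign and geometrically growing size keeps the strategy jumping. Section 6 uses this idea, but has to generate the sequence within self-play and from bounded integer payoffs.

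First positive norms enter the constants in [11, 14] and in the alternating analysis of Nguyen et al. [10]. For matrix games, Li and Huang [9] give explicit bounds in terms of these norms. They also linearize both schedules around an equilibrium, and the characteristic polynomials in Appendix C are instances of theirs. Tsuchiya et al. [13] avoid the analogous dependence in matrix games by using a different scale-invariant algorithm. In extensive-form games, optimistic mirror descent with a tuned step size has an $O(T^{-1})$ rate with explicit constants [7]. We know of no earlier superpolynomial lower bound on the constant for IR-PCFR+.

Constructions in which each stage lasts longer than the previous one give exponential lower bounds for regret matching [2] and doubly exponential lower bounds for follow-the-regularized-leader [1]. Those results concern the iterates in potential games. Andrade et al. [3] embed computation in replicator dynamics on general matrix games. Our bound concerns regret and averages in zero-sum games that satisfy every hypothesis of the constant-regret theorems.

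## 3 Preliminaries and IR-PCFR+

We use the sequence form, with players $X$ and $Y$, and call information sets *learners*. Each player's learners form a forest: a learner is either a root or lies below one action of another learner. We write $q[Ia]$ for the product of the owner's probabilities along the path ending with action $a$ of $I$. The payoff $U(q^X,q^Y)$ to $X$ is bilinear, and $Y$ gets $-U$. The duality gap of $q=(q^X,q^Y)$ is
$$
\operatorname{Gap}(q)=\max_{\hat q^X}U(\hat q^X,q^Y)-\min_{\hat q^Y}U(q^X,\hat q^Y).
$$
For the uniform average $\bar q_T$ of $q_1,\dots,q_T$, the two external regrets sum to $T\operatorname{Gap}(\bar q_T)$.

The counterfactual utility $F_I[a]$ is the coefficient of $q[Ia]$ in the owner's payoff, plus the *values* $\langle F_K,x_K\rangle$ of the learners $K$ directly below $Ia$. By the CFR decomposition [15], a profile is an equilibrium if every learner uses only actions that maximize $F_I$. The *reach weight* of a learner is the realization probability of its parent sequence. A profile has *full reach* if all these weights are positive.

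Each learner runs IR-PRM+ [14]. It stores $\tilde r_t\ge0$, with norm $\rho_t=\|\tilde r_t\|_2$, and predicts $m_t=u_{t-1}$. It chooses the scalar $\gamma_t$ so that $r_t=\tilde r_t+m_t-\gamma_t\mathbf 1$ satisfies $\|[r_t]_+\|_2=\rho_t$, and plays $x_t=[r_t]_+/\|[r_t]_+\|_1$. After observing $u_t$ it sets
$$
g_t=u_t-m_t-\langle u_t-m_t,x_t\rangle\mathbf 1,\qquad \tilde r_{t+1}=[r_t+g_t]_+ .
$$
Unless stated otherwise, regret vectors start at zero. A learner with $\tilde r_t=0$ is *asleep*. It plays uniformly and uses $m_t=r_t=0$ in the update. The *unit initialization* instead starts a $k$-action learner at $k^{-1/2}\mathbf 1$.

Adding a constant to a utility vector has no effect. Under zero initialization, multiplying all utilities by a positive number does not change the strategies. We also use the following facts from [14]:
$$
\rho_t^2\le\rho_{t+1}^2\le\rho_t^2+\|g_t\|_2^2, \tag{2}
$$
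$$
r_t+g_t=\tilde r_t+u_t-\langle u_t,x_t\rangle\mathbf 1+(\langle m_t,x_t\rangle-\gamma_t)\mathbf 1,
\qquad \min_a m_t[a]\le\gamma_t\le\langle m_t,x_t\rangle. \tag{3}
$$
The lower bound on $\gamma_t$ holds because a smaller shift would increase the norm. The upper bound is the Cauchy–Schwarz inequality $\langle r_t-\tilde r_t,[r_t]_+\rangle\ge0$.

Let $\delta=0$ for simultaneous updates and $\delta=1$ for alternating updates, and put $\ell=2-\delta$. In round $t\ge1$, player $X$ plays $x_t$ and observes $F(x_t,y_t)$. In round $t\ge1-\delta$, player $Y$ plays $y_t$ and observes $F(x_{t+\delta},y_t)$. The profile $q_t$ is induced by $(x_t,y_t)$. This is the indexing of [11].

**Fact 1 (Sullins and Kash [11]).** *Suppose the game has a full-reach equilibrium. Under either schedule and either initialization, $\sup_T T\operatorname{Gap}(\bar q_T)$ and $\sum_t\operatorname{Gap}(q_t)^2$ are finite.*

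**Asymptotic notation.** The constants $c,C>0$, and those hidden in $O$, $\Omega$ and $\Theta$, never depend on the game. We set $\operatorname{Tow}(0)=1$ and $\operatorname{Tow}(n+1)=2^{\operatorname{Tow}(n)}$.

## 4 Circuits and Single-Learner Dynamics

A *circuit* consists of two forests of learners, a bilinear payoff $U$, and a *prescribed vector* for each learner. Its dynamics are those of zero-initialized IR-PCFR+, except that each learner's first observation is replaced by its prescribed vector. We describe $U$ term by term. When one player *receives* a term, the other pays it.

Call a two-player zero-sum perfect-recall game *shallow* if it consists of one uniform chance move followed by at most four player moves, with at most four actions per information set and payoffs in $\{-1,0,1\}$.

**Lemma 1 (Realizing a circuit).** *Consider a circuit with $O(n)$ learners, at most four actions per learner, and sequences of length at most three. Assume that:*

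- *every term of $U$ involves two sequences of total length at most four;*
- *the coefficients of $U$ and the prescribed entries have a common denominator $O(1)$ and total absolute value $O(n)$;*
- *at each learner of $Y$, the strategy $y_1$ is uniform on its support.*

*Then there is a shallow game with $O(n)$ nodes, whose learners are those of the circuit and two extra roots, with the following properties.*

1. *Zero-initialized IR-PCFR+ reproduces the dynamics of the circuit.*
2. *Every equilibrium of $U$ extends to an equilibrium of the game.*
3. *Let $w_1,\dots,w_T\ge0$ sum to one. If $Y$ can gain $\Delta\ge0$ in the circuit by deviating from $\sum_tw_tq_t$, then the corresponding average in the game has gap at least $\Delta/(Cn)-w_1$.*

The proof, in Appendix B, adds terms that affect only the first observations. In a circuit, statements about all rounds will always exclude each learner's first round.

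We use three kinds of learner. Each is a root unless stated otherwise.

- A **latch** has actions $+,-$ and prescribed vector $0$. It starts asleep.
- A **switch** has actions on, off and prescribed vector $(0,2)$. It starts with regret vector $(0,1)$. We write $p_I$ for the probability that switch $I$ is on.
- An **integrator** of level $\nu$ has $k\in\{2,3\}$ live actions, one dead action, and prescribed vector $(0,\dots,0,-(k+1)\nu)$. It starts with regret $\nu$ on each live action. By default $\nu=1$ and the live actions are $+,-$.

The *bias* of a learner with actions $+,-$ is $z_I=x_I[+]-x_I[-]$. The *advantage* of a latch or switch is the utility of its first action minus that of its second.

A dead action has nothing below it and has constant utility $-3b$, where the integer $b$ bounds the absolute utilities of the live actions. It is never played after the first round. Indeed, suppose its regret is zero and compute $\gamma_t$ from the live actions alone. By (3), its coordinate in $r_t$ is nonpositive, and its coordinate in $r_t+g_t$ is $-3b-\gamma_t-\langle u_t-m_t,x_t\rangle\le0$. We ignore dead actions from now on.

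The next two lemmas are proved in Appendix A. For the first, suppose the actions split into classes $\mathcal A$ and $\mathcal B$, each of size one or two, and every utility vector is constant on each class. Let $v_t$ be the utility of $\mathcal B$ minus that of $\mathcal A$. The learner *rests on* $\mathcal A$ in round $t$ if $\tilde r_t$ is nonzero and supported on $\mathcal A$, and $v_{t-1}\le0$. The roles of the classes can be exchanged.

**Lemma 2 (Waking, resting, and flipping).**

*(a) An asleep learner stays asleep if $v_t=0$. If $v_t<0$, it rests on $\mathcal A$ in round $t+1$, with $\rho_{t+1}\le|v_t|$.*

*(b) A learner resting on $\mathcal A$ plays only $\mathcal A$. If $v_t\le0$, it keeps resting with the same norm. If $v_t>0$, each action of $\mathcal B$ gets regret $v_t$, and its next probability lies in $(0,2v_t/\rho_t]$.*

*(c) Suppose the learner plays only $\mathcal A$ in round $t$, and $v_t\ge2\rho_t>0$. Then it plays only $\mathcal B$ in round $t+1$, and $\rho_{t+1}\le3v_t$. If also $v_{t+1}\ge2\rho_t$, it rests on $\mathcal B$ in round $t+2$, with $\rho_{t+2}=\rho_{t+1}$.*

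For an integrator, let $S_t=\sum_{s\le t}u_s$, and let $\operatorname{sp}(v)$ be the largest entry of $v$ minus the smallest. With two live actions, call $e_t=(u_t[+]-u_t[-])/2$ its *input*.

**Lemma 3 (Integration).**

*(a) As long as $\operatorname{sp}(S_{t-1}+u_{t-1})$ and $\operatorname{sp}(S_t)$ stay below $\rho_t/\sqrt k$, the vector $r_t$ is positive, $r_t-S_{t-1}-u_{t-1}$ is a multiple of $\mathbf 1$, and $\rho_{t+1}^2=\rho_t^2+\|g_t\|_2^2$.*

*(b) For a default integrator, if $E=\sum_{s<t}|e_s|\le1/10$, then*
$$
z_t=h_t\Big(\sum_{s<t}e_s+e_{t-1}\Big)\qquad\text{with }|h_t-1|\le E.
$$
*This remains true for the prescribed vector $(\eta,-\eta,-3)$, with $\eta$ counted as the first input.*

## 5 An Exponential Delay

### 5.1 Pulses and links

A switch *pulses at time $t$* if its on-probability is one in round $t$ and zero in all other rounds. Lemma 2(b), followed by two applications of Lemma 2(c), gives the following rule.

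> **Pulse rule.** If a switch has advantage at most $0$ before round $t$, exactly $2$ in round $t$, and at most $-12$ afterward, then it pulses at time $t+1$.

The first pulse comes from a *starter*. This is a switch of $X$ with prescribed vector $(2,0)$ in place of $(0,2)$, for which $X$ receives $-13$ times the on-probability. By Lemma 2 it pulses at time $2$.

Suppose a root switch $I$ pulses at time $t\ge2$. A *link* is a switch $I'$ of the other player, who receives
$$
p_{I'}(15p_I-13).
$$
By the pulse rule, $I'$ pulses at time $t+1$ if it belongs to $X$, and at time $t+1-\delta$ if it belongs to $Y$. Two links therefore delay a pulse by $\ell$ rounds.

The link also subtracts $15p_{I'}$ from the advantage of $I$. This amount is zero up to and including the round that triggers $I$, and nonnegative afterward. The pulse of $I$ is thus undisturbed.

### 5.2 Sampling a decaying oscillation

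The *decaying oscillator* consists of an integrator $K$ of $X$, with prescribed vector $(\eta,-\eta,-3)$, and an integrator $L$ of $Y$. Player $X$ receives $\frac25z_Kz_L$.

**Lemma 4 (Decay without vanishing).** *There is a rational $\eta>0$ such that, for every $t\ge2$, we have $|z_{L,t}|\le0.9^t/100$, and $z_{L,t+j\ell}\ne0$ for some $j\in\{0,1,2,3\}$.*

The proof is in Appendix C.

A *sampler* takes a pulse of $X$ at time $t_{\rm in}\ge2$ and passes it through $2j$ links, where $j\in\{0,1,2,3\}$. Let $p$ be the on-probability of the resulting switch of $X$. The sampler has its own decaying oscillator, with switches $\Pi_+$ and $\Pi_-$ below the two live actions of $L$. Player $Y$ receives
$$
\big(q[\Pi_+\text{on}]+q[\Pi_-\text{on}]\big)(15p-13).
$$
For a sign $\sigma$, the output of the sampler is
$$
\phi=\sigma\big(q[\Pi_+\text{on}]-q[\Pi_-\text{on}]\big).
$$
The output is used in a single term, in which $X$ receives $\xi\phi$. Here $\xi$ is a linear form in $q^X$ with $|\xi|\le1$ that stays zero until $X$ has observed a nonzero $\phi$.

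**Lemma 5 (Sampler).** *One can choose $j$ and $\sigma$ so that, for some $\tau\ge t_{\rm in}$,*
$$
\phi_\tau=\varepsilon\in\big(0,\;0.9^\tau/100\big]\qquad\text{and}\qquad\phi_t=0\ \text{ for }t\ne\tau.
$$

*Proof.* The advantage of $\Pi_\pm$ is $15p-13\mp\sigma\xi$. It equals $2$ when $Y$ observes the pulse, since $\xi$ is still zero then. In all other rounds it is at most $-12$. Both switches therefore pulse at time $\tau=t_{\rm in}+j\ell+1-\delta$. As with a link, they do not disturb the incoming pulse.

Before round $\tau$ both switches are off and have value zero. Hence $z_{L,\tau}$ is as in Lemma 4, and $\phi_\tau=\sigma z_{L,\tau}$. Choose $j$ to make this nonzero and $\sigma$ to make it positive. ∎

### 5.3 Turning a small signal into a long wait

A *timer* reads the output $\phi$ of a sampler. Player $X$ has switches $R$ and $W$. Player $Y$ has two trees:

- a latch $G$, a switch $P$ below action $+$ of $G$, and a switch $I$ below action on of $P$;
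- a switch $V$, and a latch $N$ below action off of $V$.

Player $X$ receives $p_R\phi+2p_Wz_G$. Player $Y$ receives
$$
\tfrac12p_R\big(q[I\,\text{on}]-q[I\,\text{off}]\big)+15p_W\big(p_V+q[N+]-q[N-]\big)-13p_V .
$$
A link from $V$ to a switch of $X$ gives the output. Apart from this link, the advantages are as follows.

| Learner | Advantage | Role |
|---|---|---|
| $R$ | $\phi-\frac12q[P\,\text{on}](2p_I-1)$ | stores $\varepsilon$ |
| $I$ | $p_R$ | integrates the stored value |
| $P$ | $\frac12p_R(2p_I-1)$ | hides $I$ from $R$ until $p_I>\frac12$ |
| $G$ | $\frac12p_Rp_P(2p_I-1)-4p_W$ | detects that $P$ has moved |
| $W$ | $2z_G-15(p_V+(1-p_V)z_N)$ | relays the detection |
| $N$ | $30p_W$ | cancels all later signals |
| $V$ | $15p_W(1-z_N)-13$ | pulses once |

None of these learners moves while $\phi=0$, so $\xi=p_R$ meets the requirement of Section 5.2.

**Lemma 6 (Timer).** *If $\phi$ is as in Lemma 5, the output of the timer pulses at a finite time that is at least $1/(2\varepsilon)$.*

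*Proof.* Let $t^*\le\infty$ be the first round with $p_I>1/2$. The advantage of $P$ is nonpositive before $t^*$, so $P$ is off through round $t^*$. Through that round, the advantage of $R$ is $\phi$.

*Storage.* By Lemma 2(b), $R$ is off through round $\tau$. It then has regret vector $(\varepsilon,1)$, and $0<p_{R,\tau+1}\le2\varepsilon$. By (3), its next update adds a number in $[0,\varepsilon]$ to both coordinates. Let $\alpha\in[\varepsilon,2\varepsilon]$ be the resulting on-regret. After this its predictions and utilities are zero. Hence, for $\tau+2\le t\le t^*+1$, the probability $p_{R,t}$ equals a constant $a$ with $0<a\le\alpha$.

*Waiting.* Through round $t^*$, the advantage $v_t=p_{R,t+\delta}$ of $I$ lies in $[0,2\varepsilon]$. It is zero for $t<\tau$ and equals $a$ for $t\ge\tau+2$. Let $d_t$ be the on-regret of $I$ minus its off-regret. Then $d_\tau=-1$, and $p_{I,t}>1/2$ exactly when $d_t+v_{t-1}>0$.

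By (3), the on-coordinate is never clipped. Thus $d_{t+1}\le d_t+v_t$, with equality whenever $d_t+v_t\le0$. If $t^*$ were infinite, $d_t$ would eventually increase by $a$ in every round while staying negative, which is impossible. So $t^*$ is finite, and
$$
0<d_{t^*}+v_{t^*-1}\le-1+2\varepsilon(t^*-\tau+1).
$$
This gives $t^*\ge\tau-1+1/(2\varepsilon)\ge\tau+49$. In particular $v_{t^*}=v_{t^*-1}=a$, so $I$ has no prediction error in round $t^*$. Therefore $d_{t^*+1}>0$ and $p_{I,t^*+1}>1/2$.

*Detection.* In round $t^*$ the advantage of $P$ lies in $(0,a/2]$. By Lemma 2(b), $0<p_{P,t^*+1}\le a$. The latch $G$ is still uniform in round $t^*+1$, so $R$ then has advantage $-f$ with $0<f\le a/4$. Its next on-regret is at least $\alpha-f$. By (3), the on-coordinate of its vector $r_{t^*+2}$ is at least $\alpha-2f>0$.

Thus $p_{R,t^*+1+\delta}>0$ under either schedule. The advantage of $G$ is zero before round $t^*+1$ and positive in that round, so $z_{G,t^*+2}=1$. The advantage of $W$ is zero before round $t^*+2$ and equals $2$ in that round. By Lemma 2, $W$ is off through round $t^*+2$, and $p_{W,t^*+3}=1$.

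*Output.* Player $Y$ observes this in round $t'=t^*+3-\delta$. The advantage of $N$ is zero before $t'$, positive at $t'$, and never negative. Hence $z_N=0$ through round $t'$ and $z_N=1$ ever after. Whatever $R$, $I$, $P$, $G$ and $W$ do later, the advantage of $V$ is $2$ in round $t'$ and at most $-13$ in every other round. So $V$ pulses at time $t'+1$, and the output pulses at time $t'+2\ge1/(2\varepsilon)$. ∎

A sampler followed by a timer has $O(1)$ learners and fixed coefficients, and it achieves the delay (1).

## 6 From a Small Signal to Large Regret

### 6.1 A growing oscillation

An *amplifier* reads the output $\phi$ of a sampler. Put $k=\ell+1$. Player $X$ has a learner $J$ with prescribed vector $0$, one off action, and $\ell$ on actions. Below each on action is an integrator.

These integrators receive identical inputs, so they have a common bias $\alpha$. Let $p_J$ be the total on-probability of $J$, and set
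$$
\xi=p_J\alpha,\qquad s=\ell-kp_J .
$$
Both are linear forms in $q^X$: the first is the sum of $q[+]-q[-]$ over the integrators. Player $X$ also has a latch with bias $\mu$. Player $Y$ has an integrator with bias $\beta$ and a switch $B$.

Let $\Lambda$ be a large integer, and put $\Gamma=\Lambda^2$ and $\theta=10^{-3}\Gamma^{-5}$. Player $X$ receives
$$
\xi(\Lambda\beta+\phi)-p_B(\xi-\theta-\mu).
$$
None of these learners moves while $\phi=0$, so $\xi$ meets the requirement of Section 5.2. In this section we count rounds from $\tau$, so that $\phi_0=\varepsilon$.

**Lemma 7 (Amplifier).** *For a suitable absolute constant $\Lambda$ and every $\varepsilon\le\theta$, there is a round $T_1\ge c\log(1/\varepsilon)-C$ such that $\mu_t=0$ for $t<T_1$ and $\mu_t=1$ for $t\ge T_1$. For $t<T_1$,*
$$
s_t=\begin{cases}0,&t<k,\\ \ell,&t\ge k\text{ and }k\mid t,\\ -1,&\text{otherwise.}\end{cases}
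$$

*Proof.* We first study the dynamics with $B$ off. The integrators of $X$ have input $e_t=\Lambda\beta_t+\phi_t$, and that of $Y$ has input $-\Lambda\xi_{t+\delta}$. At $J$, the advantage of on over off is $v_t=\alpha_te_t$. We have $e_0=\varepsilon$, and $e_1=0$ if $\ell=2$. While the total inputs are at most $1/\Gamma$, Lemma 3(b) gives
$$
\alpha_{t+1}=h_t\Big(\sum_{i\le t}e_i+e_t\Big)\quad(t\ge0),\qquad
e_{t+\ell-1}=-h_t'\,\Gamma\Big(\sum_{i\le t}\xi_i+\xi_t\Big)\quad(t\ge1), \tag{4}
$$
with $h_t,h_t'$ within $1/\Gamma$ of one. Until $\Lambda$ is fixed, hidden constants do not depend on $\Gamma$.

*The invariant.* Block $j$ consists of rounds $jk,\dots,jk+\ell$. Let $A_j$ be the sum of $|\xi_t|$ over this block. Consider the following conditions.

1. $\xi_{jk}=0$, and $(-1)^j\xi_t\ge A_j/4>0$ in the other rounds of block $j$.
2. In round $jk+\ell$, the learner $J$ is asleep if $j=0$. If $j\ge1$, it is on and has norm at most $3A_j^2$.
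3. $\sum_{t<jk}|\xi_t|\le A_j/\Gamma$ and $\sum_{t<jk+\ell}|e_t|\le2A_j$.

These hold for $j=0$. Indeed, $v_t=0$ for $t<\ell$, so $J$ is asleep throughout block $0$. Up to factors $1+O(1/\Gamma)$, we have $\xi_1=\varepsilon$ if $\ell=1$, and $(\xi_1,\xi_2)=(4\varepsilon/3,\,2\varepsilon/3)$ if $\ell=2$. In particular $\varepsilon/2\le A_0\le3\varepsilon$.

*The induction step.* Assume the conditions for $j$, and assume $A:=A_j\le\Gamma^{-3}$. Reversing the signs of $\alpha$, $\xi$ and $e$ preserves (4) and $v$, so we may take $j$ even. Let $a=\xi_{jk+1}$ and $b=A-a$. Thus $b=\xi_{jk+2}$ if $\ell=2$, and $b=0$ if $\ell=1$. All total inputs used in this step are $O(\Gamma A)$, which is at most $1/\Gamma$, so (4) applies.

First, $e_{jk+\ell}=-2\Gamma a+O(A)$. Also $\alpha_{jk+\ell}\in[A/4,2A]$, because $p_J\ge1/2$ in that round. Hence $-v_{jk+\ell}=\Theta(\Gamma A^2)$. By Lemma 2(a) or (c), $J$ is off in round $(j+1)k$ and has norm $O(\Gamma A^2)$. So $\xi_{(j+1)k}=0$, and (4) gives
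$$
\begin{aligned}
(e_{jk+\ell},\;e_{jk+\ell+1},\;e_{jk+\ell+2})&=-\Gamma\,(2a,\;a+2b,\;a+b)+O(A),\\
(\alpha_{(j+1)k},\;\alpha_{(j+1)k+1},\;\alpha_{(j+1)k+2})&=-\Gamma\,(4a,\;4a+4b,\;5a+4b)+O(A),
\end{aligned} \tag{5}
$$
where the third entries are omitted if $\ell=1$.

In the first $\ell$ rounds of block $j+1$, the advantage $v_t$ is therefore positive and of order $\Gamma^2A^2$. By Lemma 2(c), $J$ is on in the last $\ell$ rounds of that block, with norm at most $3v_{(j+1)k}\le15\Gamma^2A^2$. In those rounds $\xi=\alpha$. Thus $A_{j+1}$ equals $4\Gamma a+O(A)$ if $\ell=1$, and $\Gamma(9a+8b)+O(A)$ if $\ell=2$. For large $\Gamma$ we obtain
$$
3\Gamma A_j\le A_{j+1}\le10\Gamma A_j, \tag{6}
$$
and conditions 1–3 for $j+1$ follow from (5), (6) and the norm bound. We now fix such a $\Lambda$. The step also shows that $s$ follows the stated pattern in block $j+1$.

*Stopping.* We have $A_0\le3\theta$. By (6), the induction reaches a first even $j^*$ with $A_{j^*}>4\theta$, since up to that point $A_j\le400\Gamma^2\theta\le\Gamma^{-3}$. By condition 1, $\xi_{j^*k+1}>\theta$.

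Let $t^\dagger\le j^*k+1$ be the first round with $\xi_t>\theta$. Since $A_j\le3\varepsilon(10\Gamma)^j$,
$$
t^\dagger\ge\frac{\log(\theta/(3\varepsilon))}{\log(10\Gamma)}.
$$

Now restore $B$, whose advantage is $\xi-\theta-\mu$. By Lemma 2(b), $p_B$ first becomes positive in round $t^\dagger+\ell-1$. The strategies of $X$ through that round are the ones computed above, and that round is no later than the end of block $j^*$. The latch has advantage $2p_B\ge0$. Its bias is therefore zero before $T_1:=t^\dagger+\ell$ and one from then on. ∎

### 6.2 A slowed learner

The *listener* belongs to $Y$. It consists of a switch $Q$ and, below action on of $Q$, an integrator $H$ of level $10n$ with live actions $1,2,3$. Player $Y$ receives
$$
n\Big(q[H1]\,(s-\mu)+q[H2]\,(-s-\mu)+q[H3]\,\mu\Big). \tag{7}
$$
From round $T_1$ on, entering and playing action 3 earns $n$ per round. The next lemma shows that $Y$ nevertheless stays out for a long time.

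**Lemma 8 (Listener).** *Suppose $T_1$ exceeds a sufficiently large absolute constant, and let $d=\lfloor\sqrt{T_1}/100\rfloor$. Then $Q$ is off through round $T_1+d$, and the conclusions of Lemma 7 remain valid through that round.*

*Proof.* While $Q$ is off, (7) has no effect on $X$. The advantage of $Q$ is the value of $H$. By Lemma 2(b) and induction on time, it suffices to show that this value is nonpositive against every $x_t$ with $t\le T_1+d$.

Index the rounds of $H$ by the strategy $x_t$ it observes, and divide its utilities and regrets by $n$. It then has level $10$ and utilities
$$
u_t=(s_t-\mu_t,\;-s_t-\mu_t,\;\mu_t).
$$
Write $\pi_t$ for its strategy.

For $t<T_1$, the partial sums of $s$ lie in $[0,\ell]$. Let $D_t=\sum_{i<t}s_i+s_{t-1}$. If $s_t=\ell$, then $D_t\in\{0,-1\}$. If $s_t=-1$, then $D_t\in\{0,2\ell\}$. The spreads in Lemma 3(a) are at most $8$, whereas $\rho_t/\sqrt3\ge10$. Hence the value of $H$ is
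$$
(\pi_t[1]-\pi_t[2])\,s_t=\frac{2D_ts_t}{\|r_t\|_1}\le0.
$$
Moreover $\|g_t\|_2^2\ge\frac12(g_t[1]-g_t[2])^2=2(s_t-s_{t-1})^2$. This is at least $8$ once in every block after block $0$, and blocks have length at most three. Lemma 3(a) gives $\rho_{T_1}^2\ge T_1$.

For $T_1\le t\le T_1+d$, we use only that $\mu_t=1$ and $s_t\in[-1,2]$. Each utility vector has spread at most $4$. The spreads in Lemma 3(a) are therefore at most
$$
8+4(d+1)\le\sqrt{T_1}/20\le\rho_t/20 .
$$
So any two entries of $\pi_t$ differ by at most $1/20$, and the value of $H$ is
$$
(\pi_t[1]-\pi_t[2])\,s_t+2\pi_t[3]-1\le\tfrac1{10}+2\big(\tfrac13+\tfrac1{20}\big)-1<0. \qquad∎
$$

## 7 Non-Elementary Regret for IR-PCFR+

**Theorem 1 (Tower lower bound).** *There are absolute constants $c,C>0$ with the following property. For either schedule and every $n\ge1$, there are a shallow game $\mathcal G_n$ with at most $Cn$ nodes and a horizon $T\ge\operatorname{Tow}(n)$ such that:*

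1. *$\mathcal G_n$ has an equilibrium in which every reach weight is at least $1/4$.*
2. *For all weights $0\le w_1\le\dots\le w_T$ summing to one, zero-initialized IR-PCFR+ satisfies*
$$
\operatorname{Gap}\Big(\sum_{t=1}^Tw_tq_t\Big)\ge\frac{c}{\sqrt T}.
$$
*In particular, some player has external regret at least $c\sqrt T/2$.*
3. *$\operatorname{Gap}(q_t)\ge c$ for every $t$ with $(1-c)T\le t\le T$.*

*Proof.* We may assume that $n$ exceeds an absolute constant, since a game for a larger $n$ also serves for a smaller one.

*The circuit.* Chain together a starter, $n$ pairs consisting of a sampler and a timer, one more sampler, an amplifier, and a listener. Choose the parameters of the samplers in order, using Lemma 5. This is possible because the time of a pulse does not depend on the components that follow it.

Each component other than the listener has $O(1)$ learners and coefficients from a fixed finite set of rationals. The listener has integer coefficients of total size $O(n)$. In $y_1$, every learner is uniform on its support. Sequences have length at most three, and the two sequences in any term have total length at most four. Lemma 1 therefore applies, and we let $\mathcal G_n$ be the resulting game.

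*The equilibrium.* Consider the following profile.

- $H$ plays $(\frac14,\frac14,\frac12)$, and all other integrators are uniform on their live actions.
- All latches, $J$, $Q$, and the switches $P$ and $I$ of each timer are uniform.
- All other switches are off.

All biases, all sampler outputs, and the forms $\xi$ and $s$ vanish. So do the coefficients of $s$ and $\mu$ in (7). Consequently every action in use has counterfactual utility zero, and every other action has nonpositive counterfactual utility. The profile is an equilibrium. Its smallest reach weight is $1/4$, attained at the switches $I$. Lemma 1 gives part 1.

*The horizon.* Let $t_0=2$, and let $t_i$ be the output time of the $i$th timer. Lemmas 5 and 6 give (1). Since $(10/9)^{10}>2$, induction gives $t_i\ge10\operatorname{Tow}(i)$ for $i\ge1$.

The last sampler outputs $\varepsilon\le0.9^\tau$ at a time $\tau\ge t_n$. For large $n$, Lemmas 7 and 8 apply, and $T_1=\Omega(\tau)$. Set $T=\tau+T_1+d$. Then $T\ge\operatorname{Tow}(n)$, $T_1=\Omega(T)$, and $d=\Omega(\sqrt T)$.

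*The average gap.* Let $Y$ deviate from $\sum_tw_tq_t$ by turning $Q$ on and playing action 3 at $H$. The bias $\mu$ is nonnegative throughout and equals one in the last $d$ rounds. Because the weights are nondecreasing, its weighted average is at least $d/T$. So the deviation earns at least $nd/T$ from (7).

The average strategy enters $Q$ with probability at most $w_1\le1/T$, so it earns at most $3n/T$ from the listener. By Lemma 1,
$$
\operatorname{Gap}\Big(\sum_tw_tq_t\Big)\ge\frac{d-3}{CT}-\frac1T=\Omega(T^{-1/2}).
$$

*The current gap.* In every round from $\tau+\ell+1$ to $T$, the switch $Q$ is off, and either $\mu=1$, or $\mu=0$ and $|s|\ge1$. In both cases some action of $H$ earns at least $n$. Lemma 1, with all weight on that round, gives part 3. ∎

Thus both quantities in Fact 1 can have tower-type growth in the number of nodes. More generally, for any $\kappa>0$ and any elementary function $f$, the bound $\operatorname{Gap}(\bar q_T)\le f(|\mathcal G|)\,T^{-1/2-\kappa}$ fails for some shallow game $\mathcal G$ with a full-reach equilibrium.

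The next theorem shows that the order $T^{-1/2}$ is exact for these games, and that the lower bound disappears under the unit initialization. Its proof, in Appendix D, applies the inequalities of [11].

**Theorem 2 (Upper bounds on the same games).** *On $\mathcal G_n$, under either schedule and for every $T\ge1$,*
$$
\operatorname{Gap}(\bar q_T)\le\begin{cases}C/\sqrt T&\text{with the zero initialization,}\\ Cn/T&\text{with the unit initialization.}\end{cases}
$$

## 8 Conclusion and Future Work

The zero and unit initializations of IR-PCFR+ have the same asymptotic guarantees, but on one family of games their constants are respectively non-elementary and linear. The constant-regret theorem for the scale-invariant algorithm therefore cannot be given an elementary constant in the size of the game.

The construction uses exact ties, exact arithmetic, and the uniform default strategy, and it makes no claim about typical games. It does not bound the best iterate from below, and it does not cover extra-gradient prediction. We also leave open whether the constant for the zero initialization is bounded by any computable function of the game.

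## A Proofs for the Single-Learner Dynamics

### A.1 Proof of Lemma 2

Write a vector as a pair listing its values on $\mathcal A$ and on $\mathcal B$. Part (a) follows from $\tilde r_{t+1}=[u_t-\langle u_t,x_t\rangle\mathbf 1]_+$ with $x_t$ uniform.

Suppose $\tilde r_t=(a,b)\ne0$ and the learner plays only $\mathcal A$. On $\mathcal A$, the vector $r_t$ equals $a':=\rho_t/\sqrt{|\mathcal A|}$ and $g_t$ vanishes. Since $r_t+g_t$ differs from $\tilde r_t+u_t$ by a multiple of $\mathbf 1$,
$$
\tilde r_{t+1}=\big(a',\;[\,b+a'-a+v_t\,]_+\big). \tag{A.1}
$$

For (b), normalize the prediction to $(0,v_{t-1})$. Then $\gamma_t=0$ and the learner plays only $\mathcal A$. Equation (A.1) gives $\tilde r_{t+1}=(a,[v_t]_+)$. If $v_t>0$, then $\gamma_{t+1}\in[0,v_t]$ by (3), so $r_{t+1}$ lies in $[v_t,2v_t]$ on $\mathcal B$. The normalizing sum is at least $\rho_t$, which gives the claim.

For (c), we have $0\le a'-a\le\rho_t$ and $0\le b\le\rho_t$. So the new regret $b^+$ on $\mathcal B$ lies in $[v_t,2v_t]$, and
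$$
\rho_{t+1}^2=\rho_t^2+|\mathcal B|(b^+)^2\le9v_t^2 .
$$
Put $b'=\rho_{t+1}/\sqrt{|\mathcal B|}$, so that $b'\le b^++\rho_t$. The shift that brings $\tilde r_{t+1}+u_t$ to $b'$ on $\mathcal B$ brings it to
$$
a'+b'-b^+-v_t\le2\rho_t-v_t\le0
$$
on $\mathcal A$. It is therefore the norm-preserving shift, and the learner plays only $\mathcal B$. By (A.1) with the classes exchanged, the next regret on $\mathcal A$ is $[a'+b'-b^+-v_{t+1}]_+$. This is zero if $v_{t+1}\ge2\rho_t$, and the norm is then unchanged. ∎

### A.2 Proof of Lemma 3

(a) We show by induction that $\tilde r_t-S_{t-1}$ is a multiple of $\mathbf 1$. This holds after the first observation. Given it, $r_t$ differs from $S_{t-1}+u_{t-1}$, and $r_t+g_t$ differs from $S_t$, by multiples of $\mathbf 1$.

By (2), both $r_t$ and $r_t+g_t$ have an entry of at least $\rho_t/\sqrt k$. The spread bounds make both vectors positive, so no clipping occurs. The norm identity follows from $\langle r_t,g_t\rangle=0$.

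(b) All spreads that determine $x_t$ are at most $4E<1\le\rho/\sqrt2$, where $\rho$ is any of the norms involved. So no clipping has occurred. With $D=\sum_{s<t}e_s+e_{t-1}$, we can write $r_t=(b+D,\,b-D)$, where $b^2=\rho_t^2/2-D^2$ and $z_t=D/b$.

We have $|D|\le2E$ and $\|g_s\|_2^2=2(1+z_s^2)(e_s-e_{s-1})^2$. After the first observation, $\rho^2/2$ lies in $[1,1+E^2]$. Hence $1\le\rho_t^2/2\le1+9E^2$, and $b^2\in[1-4E^2,\,1+9E^2]$. For $E\le1/10$ this gives $|1/b-1|\le E$. ∎

## B Proof of Lemma 1

Give each player one extra root with actions on and off. Let $p^X$ and $p^Y$ be their on-probabilities. Let $c^X,c^Y$ be vectors on the original sequences, to be chosen below, and let $b=1+\lceil\|c^X\|_1+\|c^Y\|_1\rceil$. Add the following terms:
$$
X\text{ receives }\ p^Y\langle c^X,q^X\rangle-7b\,p^X,\qquad
Y\text{ receives }\ p^X\langle c^Y,q^Y\rangle-7b\,p^Y+18\delta b\,p^Xp^Y .
$$

*The extra roots.* The extra root of $X$ always has negative advantage. So $p^X_1=1/2$, and $p^X_t=0$ for $t\ge2$. If $\delta=0$, the same holds for $Y$.

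If $\delta=1$, the extra root of $Y$ has advantage in $[b,3b]$ in round $0$, and at most $-6b$ afterward. Lemma 2 gives $p^Y_1=1$, and $p^Y_t=0$ for $t\ge2$.

In both cases, the added terms affect an original learner only in its first observation. That observation is made against $x_1$ for $Y$, and against $y_1$ for $X$.

*The first observations.* Let $u^\circ_I$ be the prescribed vector of $I$. For a sequence $Ia$ of $Y$, let $f[Ia]$ be its coefficient in $-U$ against $x_1$. Define $c^Y$ by
$$
f[Ia]+p_1^X\,c^Y[Ia]+\sum_{K\text{ directly below }Ia}\operatorname{mean}(u^\circ_K)=u^\circ_I[a].
$$
Every learner is uniform at its first observation. By induction from the leaves, each learner of $Y$ first observes its prescribed vector.

Define $c^X$ in the same way, using $p_1^Y$ and the strategy $y_1$ of the circuit. Both vectors have $\ell_1$ norm $O(n)$. They have a common denominator $O(1)$, because $x_1$ and $y_1$ are uniform on their supports and the depth is bounded.

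*The tree.* Let $Z=O(n)$ be the total absolute value of the coefficients of all terms, old and new. Since these coefficients have a common denominator $O(1)$, the new payoff divided by $Z$ is the uniform average of a list of $O(n)$ monomials $\pm q^X[\sigma]q^Y[\sigma']$, with repetitions.

Chance selects one monomial. Player $X$ then moves at the learners along $\sigma$, and $Y$ moves at those along $\sigma'$. A departure from either sequence ends the game with payoff $0$. Otherwise the payoff is the sign of the monomial.

Nodes with the same learner form one information set. They share the owner's history, so the game has perfect recall. Each branch has at most four moves, so the game is shallow and has $O(n)$ nodes.

Part 1 now follows from scale invariance. For part 2, turn both extra roots off. They then have negative advantage, and the added terms contribute nothing to the other learners' utilities. For part 3, the weighted average of $p^X$ is $w_1/2$. A deviation at the original learners of $Y$ therefore changes the added terms by at most $w_1\|c^Y\|_1\le w_1Z$. Its gain in the game is at least $\Delta/Z-w_1$. ∎

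## C Proof of Lemma 4

Put $\kappa=2/5$. After the first observations, the inputs of $K$ and $L$ are $e_t=\kappa z_{L,t}$ and $f_t=-\kappa z_{K,t+\delta}$. For $t\ge2$ define the state
$$
v_t=\Big(\sum_{s<t}e_s,\ \sum_{s<t}f_s,\ f_{t-1},\ e_{t-1}\Big),
$$
omitting the last coordinate if $\delta=1$. The state has dimension $\ell+2$.

While Lemma 3(b) applies, we have $v_{t+1}=M(h,h')v_t$ and $z_{L,t}=h\,\psi(v_t)$. Here $h,h'$ are the factors supplied by that lemma in the current step, $M(h,h')$ is a matrix depending continuously on them, and $\psi$ is the sum of the second and third coordinates.

*The linear system.* Let $M=M(1,1)$. With $h=1$, an input $\lambda^t$ with running sum $\lambda^t/(\lambda-1)$ produces the bias $\lambda^t(2\lambda-1)/(\lambda(\lambda-1))$. Passing through both integrators, we see that every root of
$$
\chi(\lambda)=\lambda^\ell(\lambda-1)^2+\kappa^2(2\lambda-1)^2
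$$
is an eigenvalue of $M$, with an eigenvector on which $\psi$ equals one.

For $\ell=2$ the roots are $(4\pm2i)/5$ and $(1\pm2i)/5$.

For $\ell=1$ we have $\chi(-1/4)<0<\chi(-1/5)$, so one root lies between these points. The three roots have sum $34/25$ and product $-4/25$. The other two thus have positive sum, and product in $(16/25,4/5)$. Since $\chi>0$ on $[0,\infty)$, they are nonreal conjugates.

In both cases there are $\ell+2$ nonzero roots, of modulus below $0.9$, with distinct $\ell$th powers. This has three consequences.

- $M$ is invertible.
- $\|M\|<0.9$ in a norm defined by its eigenbasis.
- The map $v\mapsto(\psi(M^{j\ell}v))_{j=0}^3$ is injective, by the Vandermonde determinant.

*The perturbation.* These conditions are open. Choose $\zeta\in(0,1/10]$ so that they persist when each occurrence of $M$ is replaced by any $M(h,h')$ with $|h-1|,|h'-1|\le\zeta$.

The state $v_2$ has first coordinate $\eta$ and norm $O(\eta)$. As long as the factors are within $\zeta$ of one, $\|v_t\|=O(\eta\,0.9^t)$, and the total inputs are $O(\eta)$. For a small rational $\eta$, Lemma 3(b) then keeps the next factors within $\zeta$ of one. By induction this holds for all $t$, and decreasing $\eta$ gives $|z_{L,t}|\le0.9^t/100$.

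Invertibility gives $v_t\ne0$ for every $t$. By injectivity, $z_{L,t}$, $z_{L,t+\ell}$, $z_{L,t+2\ell}$ and $z_{L,t+3\ell}$ cannot all vanish. ∎

## D Proof of Theorem 2

Let $S$ be the sum of the regret-vector norms after each learner has made $T$ observations. Let $\tilde x_t=\tilde r_t/\|\tilde r_t\|_1$. We use three bounds of Sullins and Kash [11], which hold under both schedules.

1. For either initialization, $T\operatorname{Gap}(\bar q_T)\le2S$. See their Appendices C, E and F.
2. Assume the unit initialization and an equilibrium with reach weights at least $w$. The sum of $\rho_t\|x_t-\tilde x_t\|_2^2/(2k)$ over all learners and their first $T$ rounds is at most $2S/w$, where $k$ is the learner's number of actions. See the proof of their weighted Minty theorem and their Appendix E.
3. With the unit initialization and at most four actions, their Corollary 1 gives
$$
\|x_{t+1}-x_t\|_2^2\le2\|x_{t+1}-\tilde x_{t+1}\|_2^2+36(\rho_{t+1}-\rho_t).
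$$

Let $\lambda_I$ be the probability that chance selects a branch containing learner $I$. Then $\sum_I\lambda_I\le4$. Each branch contributes to an entry of $F_I$ either zero or its chance probability times a signed product of at most three behavioral probabilities. So $F_I$ has norm $O(\lambda_I)$ and Euclidean Lipschitz constant $O(\lambda_I)$.

With the zero initialization, (2) bounds the final norm at $I$ by $O(\lambda_I\sqrt T)$. Thus $S=O(\sqrt T)$.

With the unit initialization, apply bounds 2 and 3 with $w=1/4$. The total squared movement of all learners through the profile $q_T$ is $O(S+n)$, where the term $O(n)$ covers the last step. By (2), the final norm at $I$ is at most $1+O(\lambda_I\sqrt{S+n})$. Summing over $I$ gives $S=O(n+\sqrt{S+n})$, and hence $S=O(n)$.

In both cases, bound 1 completes the proof. ∎
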